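# Sharp Convergence Rates for Peer-to-peer Aided Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedDec is a federated learning algorithm in which agents average with their neighbors after each local update, and a server averages $K$ sampled agents every $H$ updates. Its known error bound for smooth, strongly convex costs grows linearly in $H$ and requires bounded gradients. We remove that assumption and determine the worst-case mean squared error of the last iterate up to a numerical constant. The upper and lower bounds match jointly in the horizon, server period, sample size, number of agents, connectivity, condition number, noise, heterogeneity and initial distance. The stepsize depends on neither $H$ nor the network. We also compute the exact limit of the rescaled optimality gap on individual problems. It shows that, outside degenerate cases, server rounds eventually hurt on every connected network, which proves a conjecture of Costantini, Neglia and Spyropoulos.

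## 1 Introduction

In federated learning (FL), agents train a common model on private data. They take several stochastic gradient (SGD) steps on their own, and then a server averages the parameters of a few of them [2]. Between server rounds the parameters drift apart. This drift biases the gradients, and it makes the sampled average a noisy estimate of the true one.

Decentralized learning limits the drift by averaging between neighbors. The FedDec algorithm of Costantini, Neglia and Spyropoulos [1] uses both mechanisms. For $L$-smooth, $\mu$-strongly convex costs whose stochastic gradients have second moment at most $G^2$, their main theorem is

$$
\mathbb E f(\bar z^T)-f(z^*)\le \frac{L}{T+\gamma}\left(\frac{2}{\mu^2}\Big[\Big(\frac4K+8\Big)\alpha HG^2+6L\Gamma+\frac{\sigma^2}{n}\Big]+\frac{\gamma+1}{2}R^2\right). \tag{1}
$$

Here $p=1-\rho$ is the spectral gap, $\alpha=\rho/p$, $\Gamma$ measures heterogeneity, $R$ is the initial distance and $\gamma=\max\{8L/\mu-1,H\}$. The product $\alpha H$ replaces the factor $H^2$ that Li et al. [3] obtained for FedAvg.

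Stronger bounds are known in related settings. Koloskova et al. [4] treat communication that preserves the network average, which excludes a sampled broadcast. Takezawa et al. [7] refine their noise term using the whole spectrum of a fixed mixing matrix. Both analyses use stepsizes of order at most $p/L$. For a fixed matrix and no server, larger stepsizes are studied in [8, 9], and [8] expands the stationary bias and variance. Chen et al. [5] identify the time scale $\min\{H,1/p\}$ under exact global averaging. Qu et al. [10] obtain a leading term linear in $H$ for FedAvg with bounded gradients.

The closest result is by Rodio et al. [6], who analyze the sampled broadcast for convex and nonconvex costs. On a connected network their sampling term is proportional to $1/(KHp^2)$, so they already show that it decreases with $H$. They require a stepsize at most $p/(8L)$ and a uniform bound on heterogeneity and noise together. Lower bounds are known for decentralized SGD [4] and for local SGD with full participation [11, 12]. We know of none for the combination of gossip and a sampling server.

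Our contributions are the following.

- We bound the last-iterate error of FedDec with heterogeneity measured only at the optimum, and with stepsizes up to $1/(4L)$ for every $H$ and every network. The drift term in the bound saturates at a level that does not involve the condition number (Theorem 1).
- We prove a lower bound that matches every term, with no logarithmic gap (Theorem 2). Decentralized SGD and FedAvg are special cases.
- We compute the exact asymptotic optimality gap (Theorem 4). This answers the question in [1] of whether the server can hurt. Theorems 1 and 2 also locate the connectivity threshold anticipated there.

## 2 System Model and the FedDec Algorithm

There are $n\ge2$ agents with costs $F_i:\mathbb R^d\to\mathbb R$. They seek the minimizer $z^*$ of $f=\frac1n\sum_iF_i$. The matrix $Z^t$ has the local parameters $z_i^t$ as its columns, and $\bar z^t$ is their average. The matrix $\partial F(Z^t,\xi^t)$ has the stochastic gradients $\nabla F_i(z_i^t,\xi_i^t)$ as its columns. Let $\mathcal H$ be the set of positive multiples of $H$. We allow $H=\infty$, which means that there is no server.

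**Algorithm 1 (FedDec [1]).** All agents start at $z^1$. For $t=1,2,\dots$:

1. Take a local step: $Y^t=Z^t-\eta_t\,\partial F(Z^t,\xi^t)$.
2. Average with neighbors: $X^{t+1}=Y^tW^t$.
3. If $t+1\in\mathcal H$, draw $K$ columns of $X^{t+1}$ uniformly with replacement, and set every column of $Z^{t+1}$ to their mean. Otherwise set $Z^{t+1}=X^{t+1}$.

All mini-batches, mixing matrices and server draws are independent, and each agent's mini-batches are identically distributed. Unless stated otherwise, we use

$$
\eta_t=\frac{2}{\mu k_t},\qquad k_t=t+\gamma,\qquad \gamma\ge8\kappa-1,\qquad \kappa=L/\mu .
$$

This includes the stepsize of [1], but does not require $\gamma\ge H$. Write $g_i=\nabla F_i(z^*)$, and let $|\cdot|$ be the Euclidean or Frobenius norm.

**Assumption 1.** Each $F_i$ is $L$-smooth and $\mu$-strongly convex. The stochastic gradients are unbiased, and for all $z$,

$$
\mathbb E|\nabla F_i(z,\xi_i)-g_i|^2\le\sigma_i^2+L\,(\nabla F_i(z)-g_i)^\top(z-z^*). \tag{2}
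$$

By cocoercivity, (2) holds when the variance is at most $\sigma_i^2$, as assumed in [1]. It also holds when the sample losses are convex and $(L/2)$-smooth, with $\sigma_i^2$ equal to twice the variance at $z^*$.

**Assumption 2.** The $W^t$ are iid, symmetric and doubly stochastic. With $J=\frac1n\mathbf 1\mathbf 1^\top$ and $M=\mathbb E[(W^t)^2]$, let $\rho\in[0,1]$ be the largest eigenvalue of $M-J$. We require

$$
\tau:=\min\{H,\,1/(1-\rho)\}<\infty .
$$

Thus $\rho$ is the quantity $|\widehat\lambda_2|$ of [1], and the network may be disconnected if $H$ is finite.

For random matrices with $n$ columns, set

$$
\langle Y,Y'\rangle=\tfrac1n\mathbb E\operatorname{tr}(Y^\top Y'),\qquad \|Y\|^2=\langle Y,Y\rangle,\qquad Y_\perp=Y(I-J).
$$

For random vectors, $\|v\|^2=\mathbb E|v|^2$. Let $G_*=[g_1\cdots g_n]$, so that $G_*J=0$. Define

$$
\zeta=\|G_*\|,\qquad \sigma^2=\tfrac1n\sum_i\sigma_i^2,\qquad R=|z^1-z^*|,\qquad B=\rho(\sigma^2+\tau\zeta^2).
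$$

We measure the error over all agents:

$$
\Delta_t=\tfrac1n\sum_i\mathbb E|z_i^t-z^*|^2\ \ge\ \mathbb E|\bar z^t-z^*|^2\ \ge\ \tfrac2L\big(\mathbb Ef(\bar z^t)-f(z^*)\big).
$$

Finally, let $\Pi_j=W^jW^{j-1}\cdots W^1-J$, where superscripts are time indices. The drift produced by gradients frozen at the optimum is measured by

$$
V=\sup_{1\le h\le H}\Big\{\Big\|G_*\sum_{j=1}^h\Pi_j\Big\|^2+\sum_{j=1}^h\|\operatorname{diag}(\sigma_1,\dots,\sigma_n)\Pi_j\|^2\Big\}.
$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only numerical constants.

## 3 Convergence Analysis

Our main result consists of the next two theorems.

**Theorem 1 (upper bound).** Let Assumptions 1 and 2 hold, and let $T\ge1$.

(i) We have $V\le4\tau B$ and

$$
\Delta_T\lesssim\mathcal E_T:=\Big(\frac{\gamma}{k_T}\Big)^4R^2+\frac1{\mu^2k_T}\Big[\frac{\sigma^2}n+\frac V{KH}+\frac{\kappa V}{k_T}\Big].
$$

(ii) Suppose that at least one of the following holds:

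- (a) $H\ge1/(1-\rho)$;
- (b) $k_T\ge\kappa H$;
- (c) $K\ge2$ and the $W^t$ are positive semidefinite.

Then

$$
\Delta_T\lesssim\mathcal R_T:=\Big(\frac{\gamma}{k_T}\Big)^4R^2+\frac1{\mu^2k_T}\Big[\frac{\sigma^2}n+B\min\Big\{1,\ \frac\tau{KH}+\frac{\kappa\tau}{k_T}\Big\}\Big].
$$

**Theorem 2 (lower bound).** Fix any $n\ge2$, $K\ge1$, $2\le H\le\infty$ and $\rho\in[0,1]$ with $\tau<\infty$. Fix also $L\ge3\mu$, $\gamma\ge8\kappa-1$, $\sigma,\zeta,R\ge0$ and $T\ge\max\{\gamma,10\tau\}$. There is a problem in dimension at most two, satisfying Assumptions 1 and 2, on which Algorithm 1 has

$$
\mathbb E|\bar z^T-z^*|^2\gtrsim\mathcal R_T .
$$

Its mixing matrix is fixed and positive semidefinite, with parameter $\rho$. Its noise level, heterogeneity and initial distance are at most $\sigma$, $\zeta$ and $R$.

The rate separates the two effects of drift. The term $\tau/(KH)$ is the variance added by sampling, and $\kappa\tau/k_T$ is the gradient bias. However ill-conditioned the problem is, together they cost no more than $B/(\mu^2k_T)$.

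**Comparison with earlier bounds.** Relative to (1), the terms in $G$ and $\Gamma$ disappear, and the initial error decays as $T^{-4}$. Once $H\ge1/p$, the drift coefficient of $1/T$ is $(\alpha\sigma^2+\alpha\zeta^2/p)/(KH)$ in place of $\alpha HG^2$.

The gain does not depend on hidden constants. Under the assumptions of [1] we may take $\sigma_i,\zeta\le G$. Lemma 7 below then supplies the recursion from which (1) is deduced, with its square bracket replaced by $2\alpha G^2+\sigma^2/n$.

Relative to the connected case of [6], the time scale $1/p$ becomes $\tau$. The noise is multiplied by one power of this time scale instead of two.

For a fixed matrix with eigenvalues $\lambda_i$ and equal $\sigma_i$, the noise part of $V$ is at most $\frac{\sigma^2}n\sum_{i\ge2}\frac{\lambda_i^2}{1-\lambda_i^2}$, the quantity found in [7]. The other part of $V$ depends on how the data are placed on the graph, in the spirit of [16].

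Our proof also gives, for every constant stepsize $\eta\le1/(4L)$,

$$
\Delta_T\lesssim e^{-\mu\eta T}R^2+\frac\eta\mu\Big(\frac{\sigma^2}n+\frac V{KH}\Big)+\kappa\eta^2V. \tag{3}
$$

The bounds of [4, 7] concern averaged function values, and their initial term becomes small only after $\kappa/p$ iterations. The next corollary covers that criterion.

**Corollary 3.** Under Assumptions 1 and 2, if $T\ge\max\{\gamma,\kappa\tau\}$, then

$$
\frac1T\sum_{t=T}^{2T-1}\big(\mathbb Ef(\bar z^t)-f(z^*)\big)\lesssim\mu\,\mathcal E_T .
$$

For the left side of (1), we can find the leading constant on each problem.

**Theorem 4 (exact asymptotics).** Let Assumptions 1 and 2 hold. Suppose that $f$ is twice differentiable at $z^*$, with Hessian $A$, and that each $\nabla F_i(\cdot,\xi_i)$ is continuous in mean square at $z^*$. Put

$$
\Sigma_0=\frac1{n^2}\sum_i\operatorname{Cov}\nabla F_i(z^*,\xi_i),\qquad 
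\Theta=\sum_{j=1}^H\partial F(z^*\mathbf 1^\top,\xi^j)\Pi_j,\qquad 
\Sigma=\Sigma_0+\frac{\mathbb E[\Theta\Theta^\top]}{nKH},
$$

with $\Sigma=\Sigma_0$ if $H=\infty$. Then

$$
\lim_{T\to\infty}T\big(\mathbb Ef(\bar z^T)-f(z^*)\big)=\frac2\mu\operatorname{tr}\big[A(4A-\mu I)^{-1}\Sigma\big]\in\Big[\frac{\operatorname{tr}\Sigma}{2\mu},\ \frac{2\operatorname{tr}\Sigma}{3\mu}\Big].
$$

Costantini et al. conjectured that server rounds can be harmful on dense enough networks. Theorem 4 shows that, in the long run, connectedness suffices. If $\rho<1$ and $G_*\mathbb E[W^1]\ne0$, then *every finite $H$ gives a strictly larger limit than $H=\infty$.*

To see this, note that $\mathbb E\Theta=G_*\sum_{j=1}^H(\mathbb EW^1)^j$. The eigenvalues $w$ of $\mathbb EW^1$ on $\mathbf 1^\perp$ satisfy $|w|\le\sqrt\rho<1$, and for such $w$ the sum $\sum_{j=1}^Hw^j$ vanishes only at $w=0$. Hence $\mathbb E\Theta\ne0$. The claim follows because $A(4A-\mu I)^{-1}$ is positive definite.

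**Intermediate results.** To prove Theorem 1, we subtract from the iterates a linear process that carries the drift. Comparing with a trajectory built from gradients at the optimum is an idea of Mishchenko et al. [13] for random reshuffling. Here the trajectory must also absorb noise, random gossip and server sampling. The lemmas are proved in Appendix B, and Theorem 2, Corollary 3 and Theorem 4 in Appendix C.

Translate so that $z^*=0$. Let $\phi_i(z)=F_i(z)-F_i(0)-g_i^\top z$, and let $\nabla\phi(Z)$ have columns $\nabla\phi_i(z_i)$. Strong convexity gives

$$
P_t:=\langle\nabla\phi(Z^t),Z^t\rangle\ge\mu\Delta_t .
$$

Let $\mathbb E_t$ denote expectation given everything drawn before iteration $t$. Put

$$
\nu_i^t=\nabla F_i(z_i^t,\xi_i^t)-\nabla F_i(z_i^t),\qquad s_i^2=\mathbb E_t|\nu_i^t|^2,\qquad\theta_i=\min\{1,\sigma_i/s_i\},
$$

with $\theta_i=1$ if $s_i=0$. Let $N^t$ have columns $\theta_i\nu_i^t$, and set $S^t=\partial F(Z^t,\xi^t)-G_*-N^t_\perp$. The drift process starts at $Q^1=0$ and follows

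$$
\widetilde Q^{t+1}=(Q^t+G_*+N_\perp^t)W^t,\qquad Q^{t+1}=\mathbb 1_{\{t+1\notin\mathcal H\}}\widetilde Q^{t+1}.
$$

**Lemma 5.** We have $\widetilde Q^{t+1}J=0$ and $\|\widetilde Q^{t+1}\|^2\le V\le4\tau B$. Moreover,

$$
\mathbb E_tS^t=\nabla\phi(Z^t),\qquad\|S^t\|^2\le LP_t+\sigma^2/n,\qquad\|S^t_\perp\|^2\le LP_t .
$$

With $\eta_0:=\eta_1$, define the corrected iterate and the potential

$$
U^t=Z^t+\eta_{t-1}Q^t,\qquad\Psi_t=\|U^t\|^2+2\eta_{t-1}\sqrt V\,\|U^t_\perp\| .
$$

The unsquared term pays for the correlation between $U^t$ and $Q^t$ when the server samples. For $\epsilon_t\in(0,1]$, write

$$
q_t=1-(2-L\eta_t-\epsilon_t)\mu\eta_t .
$$

**Lemma 6.** For any stepsizes with $\eta_t\le1/(4L)$ and $0\le1-\eta_t/\eta_{t-1}\le\mu\eta_t/2$,

$$
\Psi_{t+1}+\frac{\epsilon_t}4\eta_tP_t\le q_t\Psi_t+\eta_t^2\Big(\frac{\sigma^2}n+\mathbb 1_{\{t+1\in\mathcal H\}}\frac VK\Big)+\frac{60L\eta_t^3V}{\epsilon_t}.
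$$

The next two lemmas give the saturation. The first uses the decrease in squared error caused by gossip.

**Lemma 7.** If $\rho<1$, then

$$
\Delta_{t+1}\le\big(1-(2-L\eta_t)\mu\eta_t\big)\Delta_t+\eta_t^2\big(\sigma^2/n+\rho\sigma^2+\alpha\zeta^2\big).
$$

The second shows that the server acts like a spectral gap of order $1/H$, even when $\eta_tLH$ is large. Call $\{b,\dots,b+H-1\}$, with $b\in\mathcal H$, a *period*. Put

$$
D_t=\|Y^t\|^2-\Delta_{t+1}+\eta_tP_t,\qquad B'=\sigma^2+H\zeta^2 .
$$

**Lemma 8.** We have $D_t\ge\mu\eta_t\Delta_t$, $\ \|Y^t\|\le\sqrt{\Delta_t}+\eta_t(\sigma+\zeta)$, and

$$
\Delta_{t+1}\le q_t\Delta_t+\eta_t^2\sigma^2+2\eta_t\zeta\|Y^t_\perp\|-\epsilon_tD_t. \tag{4}
$$

Under condition (c), every period $\mathcal I$ satisfies

$$
\sum_{t\in\mathcal I}\|Y_\perp^t\|^2\lesssim H\sum_{t\in\mathcal I}\big(D_t+\eta_t^2B'\big). \tag{5}
$$

The last lemma provides the weights needed to unroll these recursions.

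**Lemma 9.** Fix $T$, take $\epsilon_t=k_t/k_T$, and let $w_t=\prod_{s=t+1}^{T-1}q_s$. Then $w_t\asymp(k_t/k_T)^4$ for $0\le t<T$. For $1\le t<T$,

$$
\frac{w_t\eta_t}{\mu\epsilon_t}\lesssim\frac1{\mu^2k_T},\qquad\frac{w_t\eta_t^2}{\epsilon_t}\lesssim\frac1{\mu^2k_T^2},\qquad\frac{w_tL\eta_t^3}{\epsilon_t}\lesssim\frac\kappa{\mu^2k_T^3}.
$$

**Proof of Theorem 1.** (i) The stepsizes satisfy the conditions of Lemma 6, and $\Psi_1=R^2$. At most $T/H$ server rounds occur by time $T$. Unrolling Lemma 6 with the weights of Lemma 9 gives

$$
\Psi_T+\frac14\sum_{t<T}w_t\epsilon_t\eta_tP_t\lesssim\mathcal E_T. \tag{6}
$$

Since $\Delta_T\le2\Psi_T+2\eta_{T-1}^2V$, part (i) follows.

For a constant stepsize, take $\epsilon_t=3/4$ instead, so that $q_t\le1-\mu\eta$. Unrolling and using $\sum_{j\ge0}(1-\mu\eta)^{jH}\le1+1/(\mu\eta H)$ proves (3).

(ii) By (i) and $V\le4\tau B$, it remains to show that

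$$
\Delta_T\lesssim\Big(\frac\gamma{k_T}\Big)^4R^2+\frac{\sigma^2/n+B}{\mu^2k_T}. \tag{7}
$$

Under (a), $B=\rho\sigma^2+\alpha\zeta^2$, so (7) follows from Lemmas 7 and 9. Under (b), $\tau/(KH)+\kappa\tau/k_T\le2$, so it follows from (i).

Now suppose that (c) holds and that (a) and (b) fail. Then $2\le H=\tau<1/(1-\rho)$, so $\rho>1/2$ and $B'\le2B$. Unrolling (4) gives

$$
\Delta_T\le w_0R^2+\sum_{t<T}w_t\big(\eta_t^2\sigma^2+2\eta_t\zeta\|Y_\perp^t\|-\epsilon_tD_t\big).
$$

Consider a period contained in $[1,T-1]$. On it, each of $w_t$, $\eta_t$ and $\epsilon_t$ varies by at most a numerical factor. Apply

$$
2\eta_t\zeta\|Y^t_\perp\|\le\frac{c\,\epsilon_t}H\|Y_\perp^t\|^2+\frac{H\eta_t^2\zeta^2}{c\,\epsilon_t}
$$

and then (5). For a small enough numerical constant $c$, the resulting terms in $D_t$ are absorbed by $-\sum w_t\epsilon_tD_t$. All such periods together therefore contribute

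$$
\lesssim\sum_{t<T}\frac{w_t\eta_t^2B'}{\epsilon_t}\lesssim\frac{B'}{\mu^2k_T}.
$$

At most $\min\{2H,T\}$ indices lie outside these periods. For them, use the first two bounds of Lemma 8 and

$$
2\eta_t\zeta\sqrt{\Delta_t}\le\epsilon_t\mu\eta_t\Delta_t+\frac{\eta_t\zeta^2}{\mu\epsilon_t}.
$$

By Lemma 9, each contributes $\lesssim B'/(\mu k_T)^2+\zeta^2/(\mu^2k_T)$. Their total is again $\lesssim B'/(\mu^2k_T)$, which proves (7). ∎

## 4 Numerical Results

The values in this section are evaluations of our formulas, not simulations. Take $W^t=\lambda I+(1-\lambda)J$ with $\lambda=\sqrt\rho$, and exact gradients. In Theorem 4 we then have

$$
\frac{K\operatorname{tr}\Sigma}{\zeta^2}=\frac1H\Big(\sum_{j=1}^H\lambda^j\Big)^2 .
$$

**Table 1.** Asymptotic cost of the server, $K\operatorname{tr}\Sigma/\zeta^2$.

| $\rho$ | $H=1$ | $H=10$ | $H=100$ | $H=1000$ |
|---|---|---|---|---|
| 0.25 | 0.25 | 0.10 | 0.01 | 0.001 |
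| 0.64 | 0.64 | 1.27 | 0.16 | 0.016 |
| 0.81 | 0.81 | 3.44 | 0.81 | 0.081 |
| 1 (FedAvg) | 1 | 10 | 100 | 1000 |

Without peer-to-peer links, the cost is linear in $H$. With them, it peaks when $H$ is of order $1/p$ and then decreases as $1/H$.

At a finite horizon the server can still help, because it limits the bias. Let $\sigma=R=0$, $\zeta>0$, $0<p<1$, $H\ge2$, $\kappa\ge3$ and $T\ge\max\{\gamma,10\kappa/p\}$. Condition (a) or (b) then holds, so Theorems 1 and 2 give

$$
\frac{\text{worst-case error with the server}}{\text{worst-case error without it}}\asymp\min\{1,pH\}^2\Big(1+\frac T{\kappa KH}\Big).
$$

In this regime, the server improves the order of the worst-case error exactly when

$$
p\ll\min\Big\{\frac1H,\ \sqrt{\frac{\kappa K}{HT}}\Big\}.
$$

## 5 Conclusion

We have determined the worst-case mean squared error of FedDec and the exact limit of its rescaled optimality gap. The server reduces a bias of order $T^{-2}$ and adds a variance of order $T^{-1}$. On a connected network, it is therefore typically useful only up to a finite horizon.

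Two limitations remain. Theorem 2 concerns FedDec with its stepsize schedule, and is not a lower bound for other schedules or algorithms. Also, when (a), (b) and (c) all fail, Theorem 1(i) still holds, but we do not know the exact rate. This can happen only during the first $\kappa$ server rounds.

## Appendix A: Useful Properties

**Fact 1.** If $Y$ is independent of $W^t$, then $YW^tJ=YJ$ and $\|(YW^t)_\perp\|^2\le\rho\|Y_\perp\|^2$. At a server round the sampled mean is conditionally unbiased, and

$$
\|Z^{t+1}\|^2=\|X^{t+1}J\|^2+\tfrac1K\|X_\perp^{t+1}\|^2\le\|X^{t+1}\|^2 .
$$

These follow from the definition of $\rho$ and the variance of a mean of $K$ independent draws.

**Fact 2.** Convexity and cocoercivity give $0\le\phi_i(z)\le\nabla\phi_i(z)^\top z$ and $|\nabla\phi_i(z)|^2\le L\nabla\phi_i(z)^\top z$. Combining the latter with (2),

$$
|\nabla\phi_i(z_i^t)|^2+(s_i^2-\sigma_i^2)_+\le L\,\nabla\phi_i(z_i^t)^\top z_i^t. \tag{8}
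$$

Smoothness and Young's inequality give $\phi_i(y)\le\phi_i(z)+|\nabla\phi_i(z)|^2/(2L)+L|y-z|^2$. Hence, for any random matrix $Y$ with columns $y_i$,

$$
\Phi(Y):=\tfrac1n\sum_i\mathbb E\phi_i(y_i)\le\tfrac32P_t+L\|Y-Z^t\|^2. \tag{9}
$$

**Fact 3.** If $0\preceq W\preceq I$, then

$$
|YW-Y'|^2\le|Y-Y'|^2+\operatorname{tr}\big(Y'(I-W^2)Y'^\top\big).
$$

To check this, diagonalize $W$. For an eigenvalue $w\in[0,1]$ and scalars $y,y'$, the right side minus the left is $(1-w)[(1+w)(y^2+y'^2)-2yy']\ge0$.

## Appendix B: Proofs of Lemmas

**Proof of Lemma 5.** Unrolling to the last server round, or to time 1, gives for some $h\le H$

$$
\widetilde Q^{t+1}=\sum_{j=1}^h(G_*+N^{t+1-j})(W^{t+1-j}\cdots W^t-J).
$$

In particular $\widetilde Q^{t+1}J=0$. The products in parentheses have the joint law of $(\Pi_j)_{j\le h}$.

Condition on the whole sequence of mixing matrices. The columns of the matrices $N^s$ remain centered and are uncorrelated across agents and times. Column $i$ has second moment at most $\sigma_i^2$. Expanding the square thus gives $\|\widetilde Q^{t+1}\|^2\le V$.

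By Fact 1 and $1-\sqrt\rho\ge(1-\rho)/2$,

$$
V\le\zeta^2\Big(\sum_{j=1}^H\rho^{j/2}\Big)^2+\sigma^2\sum_{j=1}^H\rho^j\le4\rho\tau^2\zeta^2+\rho\tau\sigma^2\le4\tau B .
$$

Column $i$ of $S^t$ is

$$
\nabla\phi_i(z_i^t)+(1-\theta_i)\nu_i^t+\tfrac1n\sum_j\theta_j\nu_j^t .
$$

Its conditional mean is $\nabla\phi_i(z_i^t)$. Its conditional variance is

$$
\Big[(1-\theta_i)^2+\frac2n\theta_i(1-\theta_i)\Big]s_i^2+\frac1{n^2}\sum_j\theta_j^2s_j^2\le(1-\theta_i^2)s_i^2+\frac{\sigma^2}n .
$$

Since $(1-\theta_i^2)s_i^2=(s_i^2-\sigma_i^2)_+$, inequality (8) gives the bound on $\|S^t\|^2$. The last summand of the column is common to all agents, so it can be dropped when bounding $S_\perp^t$. Then $(1-\theta_i)^2\le1-\theta_i^2$ and (8) give $\|S_\perp^t\|^2\le LP_t$. ∎

**Proof of Lemma 6.** Write $\eta=\eta_t$, $\epsilon=\epsilon_t$ and $\delta=1-\eta/\eta_{t-1}$. Then $\delta\le1/8$ and $\eta_{t-1}\le8\eta/7$. Before any server step, the corrected iterate is

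$$
\widetilde U:=X^{t+1}+\eta\widetilde Q^{t+1}=(Z^t+\eta Q^t-\eta S^t)W^t .
$$

Let $\widetilde\Psi=\|\widetilde U\|^2+2\eta\sqrt V\|\widetilde U_\perp\|$. We use the identities

$$
Z^t+\eta Q^t=(1-\delta)U^t+\delta Z^t=U^t-\delta\eta_{t-1}Q^t .
$$

The first identity, convexity of the squared norm, Fact 1 and Lemma 5 give

$$
\|\widetilde U\|^2\le(1-\delta)\|U^t\|^2+\delta\Delta_t-(2-L\eta)\eta P_t+2\eta^2\sqrt{LP_tV}+\eta^2\sigma^2/n .
$$

Here we used $|\langle\nabla\phi(Z^t),Q^t\rangle|\le\sqrt{LP_tV}$. The second identity and $\delta\eta_{t-1}\le\mu\eta^2$ give

$$
\|\widetilde U_\perp\|\le\sqrt\rho\,\big(\|U_\perp^t\|+\mu\eta^2\sqrt V+\eta\sqrt{LP_t}\big). \tag{10}
$$

Combine these two bounds, using $\rho\le1$ and $4\eta^2\sqrt{LP_tV}\le\frac\epsilon4\eta P_t+16L\eta^3V/\epsilon$. Since $P_t\ge\mu\Delta_t$, we get

$$
\widetilde\Psi+\frac\epsilon4\eta P_t\le(1-\delta)\Psi_t-c\Delta_t+\frac{\eta^2\sigma^2}n+\frac{18L\eta^3V}\epsilon ,
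$$

where $c=(2-L\eta-\epsilon/2)\mu\eta-\delta\in[0,2\mu\eta]$.

Next, $\Psi_t\le(\sqrt{\Delta_t}+2\eta_{t-1}\sqrt V)^2$. Young's inequality therefore gives $\Delta_t\ge(1-\epsilon/4)\Psi_t-16\eta_{t-1}^2V/\epsilon$, and so

$$
-c\Delta_t\le-\Big(c-\frac{\epsilon\mu\eta}2\Big)\Psi_t+\frac{42L\eta^3V}\epsilon .
$$

As $1-\delta-c+\epsilon\mu\eta/2=q_t$, this proves the lemma when $t+1\notin\mathcal H$, where $\Psi_{t+1}=\widetilde\Psi$.

If $t+1\in\mathcal H$, then $U^{t+1}=Z^{t+1}$ has equal columns. Fact 1 gives

$$
\Psi_{t+1}\le\|\widetilde UJ\|^2+\frac1K\big(\|\widetilde U_\perp\|+\eta\sqrt V\big)^2\le\widetilde\Psi+\frac{\eta^2V}K ,
$$

which completes the proof. ∎

**Proof of Lemma 7.** Let $\widehat Z=Z^t-\eta_t\nabla\phi(Z^t)$. The noises are conditionally centered and independent, so

$$
\Delta_{t+1}\le\|X^{t+1}\|^2=\|(\widehat Z-\eta_tG_*)W^t\|^2+\frac{\eta_t^2}n\sum_iM_{ii}\,\mathbb Es_i^2 .
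$$

By Fact 1 and the inequality $\rho(a+b)^2\le a^2+\alpha b^2$, the first term is at most

$$
\|\widehat Z\|^2+\alpha\eta_t^2\zeta^2=\Delta_t-2\eta_tP_t+\eta_t^2\|\nabla\phi(Z^t)\|^2+\alpha\eta_t^2\zeta^2 .
$$

Since $M_{ii}\le\min\{1,1/n+\rho\}$, we have $M_{ii}s_i^2\le(1/n+\rho)\sigma_i^2+(s_i^2-\sigma_i^2)_+$. Now apply (8) and $P_t\ge\mu\Delta_t$. ∎

**Proof of Lemma 8.** By Fact 1, $D_t$ is a sum of three nonnegative terms:

$$
D_t=\langle Y^t,Y^t(I-M)\rangle+\mathbb 1_{\{t+1\in\mathcal H\}}\Big(1-\frac1K\Big)\|X_\perp^{t+1}\|^2+\eta_tP_t. \tag{11}
$$

In particular $D_t\ge\mu\eta_t\Delta_t$. Assumption 1 gives

$$
\|Y^t+\eta_tG_*\|^2\le\Delta_t-(2-L\eta_t)\eta_tP_t+\eta_t^2\sigma^2,
$$

which implies the bound on $\|Y^t\|$. Since $G_*J=0$ and $\epsilon_t\le1$, we also have

$$
\Delta_{t+1}+\epsilon_tD_t\le\|Y^t\|^2+\epsilon_t\eta_tP_t\le\|Y^t+\eta_tG_*\|^2+2\eta_t\zeta\|Y^t_\perp\|+\epsilon_t\eta_tP_t .
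$$

The last two displays and $P_t\ge\mu\Delta_t$ prove (4).

For (5), we use an earlier iterate as the comparison point, as in the last-iterate analysis of Shamir and Zhang [14]. Let $e\in\mathcal H$ be the time just after the period $\mathcal I$. Fix $s\in\mathcal I$, and put $r_t=\|X^t-Y^s\|^2$ for $s<t\le e$.

For $s\le t<e$, the matrix $W^t$ is independent of $Y^s$. Fact 3 and (11) give

$$
r_{t+1}\le\|Y^t-Y^s\|^2+D_s .
$$

In particular $r_{s+1}\le D_s$. For the same $t$, (2) and (9) give

$$
\|Y^t-Z^t\|^2\le2\eta_t^2(\zeta^2+\sigma^2+LP_t)\le D_t+2\eta_s^2B',\qquad \eta_t\Phi(Y^s)\le2D_s+\eta_s^2B' .
$$

For $s<t<e$ we have $Z^t=X^t$, and $Y^s$ is known before iteration $t$. By convexity and $\phi_i\ge0$,

$$
\begin{aligned}
\|Y^t-Y^s\|^2&=r_t-2\eta_t\langle G_*+\nabla\phi(Z^t),Z^t-Y^s\rangle+\|Y^t-Z^t\|^2\\
&\le(1+1/H)r_t+H\eta_s^2\zeta^2+2\eta_t\Phi(Y^s)+\|Y^t-Z^t\|^2 .
\end{aligned}
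$$

Thus $r_{t+1}\le(1+1/H)r_t+5D_s+D_t+5\eta_s^2B'$. Iterating at most $H$ times yields

$$
r_e\lesssim HD_s+\sum_{t\in\mathcal I}D_t+H\eta_s^2B' .
$$

Finally, $K\ge2$ and (11) give $\|X_\perp^e\|^2\le2D_{e-1}$. Hence $\|Y_\perp^s\|^2\le2r_e+4D_{e-1}$. Summing over $s\in\mathcal I$ proves (5). ∎

**Proof of Lemma 9.** We have

$$
q_s=1-\frac4{k_s}+\frac{4\kappa}{k_s^2}+\frac2{k_T},\qquad 0\le1-q_s\le\frac4{k_s}\le\frac12 .
$$

Hence $|\log q_s+4/k_s|\lesssim\kappa/k_s^2+1/k_T$. The sum of the right side over $s<T$ is at most $\kappa/\gamma+1\le2$. Comparing $\sum1/k_s$ with an integral gives $w_t\asymp(k_t/k_T)^4$. The three inequalities follow by substitution. ∎

## Appendix C: Proofs of the Remaining Results

**Proof of Theorem 2.** We construct two problems. The sum of their errors is $\gtrsim\mathcal R_T$, so one of them proves the theorem.

Both use $W^t=\lambda I+(1-\lambda)J$ with $\lambda=\sqrt\rho$. Form $\lfloor n/2\rfloor\ge n/3$ disjoint pairs of agents. Give the members of each pair the scalars $h_i=\zeta$ and $h_{i'}=-\zeta$, and give an unpaired agent $h_i=0$. The gradient noise is independent $\mathcal N(0,\sigma^2)$, added to the first coordinate.

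Let $\mathcal T=\{\lceil T/2\rceil,\dots,T-1\}$. Since $T\ge\gamma$, we have $k_T\asymp T$ and

$$
\frac1T\le\mu\eta_t\le\frac4T\quad(t\in\mathcal T),\qquad\prod_{t\in\mathcal T}(1-2\mu\eta_t)\ge e^{-8}. \tag{12}
$$

Let $m=\max\{1,\lfloor\tau/2\rfloor\}$. Then $\tau/4\le m\le\min\{\tau,H/2\}$. Bernoulli's inequality gives $\rho^j\ge\rho/2$ for $1\le j\le m$, so

$$
\zeta^2\Big(\sum_{j=1}^m\lambda^j\Big)^2+\sigma^2\sum_{j=1}^m\lambda^{2j}\gtrsim\tau B. \tag{13}
$$

*First problem: initial error and variance.* Take $F_i(x)=\frac\mu2x^2+h_ix$ and $z^1=R$, so that $z^*=0$. Let $\pi_t=\prod_{s=t+1}^{T-1}(1-\mu\eta_s)$. The gradient noises and sampling errors are centered and uncorrelated, so

$$
\mathbb E(\bar z^T)^2=\pi_0^2R^2+\sum_{t<T}\pi_t^2\Big(\frac{\eta_t^2\sigma^2}n+\mathbb 1_{\{t+1\in\mathcal H\}}\frac{\|X_\perp^{t+1}\|^2}K\Big).
$$

Here $\pi_0=\frac{\gamma(\gamma-1)}{(k_T-1)(k_T-2)}$. With (12), this gives the terms $(\gamma/k_T)^4R^2$ and $\sigma^2/(n\mu^2T)$.

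If $T\ge8H$, then $\mathcal T$ contains $\gtrsim T/H$ periods. At the last index $t$ of each,

$$
X_\perp^{t+1}=-\sum_{j=1}^Hc_j\,(G_*+\nu_\perp^{t+1-j}),
$$

where $\nu^s$ is the row of noises and the $c_j\gtrsim\lambda^j/(\mu T)$ are deterministic. By (13), $\|X_\perp^{t+1}\|^2\gtrsim\tau B/(\mu T)^2$. The sampling errors therefore contribute

$$
\gtrsim\frac B{\mu^2T}\cdot\frac\tau{KH}.
$$

If $T<8H$, then $\tau/(KH)\le8\min\{1,\kappa\tau/T\}$, and the second problem supplies this term.

*Second problem: bias.* As in [11, 12], we use a piecewise quadratic cost. Ours turns disagreement in one coordinate into bias in another. Let $\ell=\min\{L/3,\mu T/\tau\}\ge\mu$, start at $z^1=0$, and take $F_i(x,y)=\varphi(x,y)+h_ix$ with

$$
\varphi(x,y)=\frac\mu2(x^2+y^2)+\frac12\big(\sqrt\ell\,x-\sqrt\mu\,y\big)_+^2+\frac12\big(-\sqrt\ell\,x-\sqrt\mu\,y\big)_+^2 .
$$

This function is continuously differentiable. On each piece its Hessian lies between $\mu I$ and $\operatorname{diag}(\mu+2\ell,3\mu)\preceq3\ell I\preceq LI$. Thus Assumption 1 holds and $z^*=0$. Evenness in $x$ and direct differentiation give

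$$
|\partial_x\varphi|\le3\ell|x|,\qquad\partial_y\varphi\le2\mu y-\sqrt{\mu\ell}\,|x| .
$$

Write $z_i^t=(x_i^t,y_i^t)$ and $a_t=\frac1n\sum_i\mathbb E|x_i^t|$. Gossip and sampling preserve the expected average, so

$$
\mathbb E\bar y^{t+1}\ge(1-2\mu\eta_t)\mathbb E\bar y^t+\eta_t\sqrt{\mu\ell}\,a_t .
$$

Since $\bar y^1=0$, (12) yields

$$
\mathbb E\bar y^T\gtrsim\frac{\sqrt{\ell/\mu}}T\sum_{t\in\mathcal T}a_t. \tag{14}
$$

It remains to bound this sum from below. Call $s$ *good* if $s,s+m\in\mathcal T$ and $(s,s+m]$ contains no server time. The integers violating the last condition form runs of length $m$, separated by gaps of length $H-m\ge m$. The number of good $s$ is therefore at least $(\lfloor T/2\rfloor-2m)/2\ge T/8$.

For a good $s$ and a pair $(i,i')$, the difference $u^t=x_i^t-x_{i'}^t$ satisfies

$$
u^{s+m}=\lambda^mu^s-\sum_{t=s}^{s+m-1}\lambda^{s+m-t}\eta_t\big(\partial_x\varphi(z_i^t)-\partial_x\varphi(z_{i'}^t)\big)-\chi,
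$$

where

$$
\chi=\sum_{t=s}^{s+m-1}\lambda^{s+m-t}\eta_t\,(2\zeta+\nu_i^t-\nu_{i'}^t).
$$

The variable $\chi$ is Gaussian, so $\mathbb E\chi^4\le3(\mathbb E\chi^2)^2$. Hölder's inequality, (12) and (13) give

$$
\mathbb E|\chi|\ge\sqrt{\mathbb E\chi^2/3}\gtrsim\frac{\sqrt{\tau B}}{\mu T}.
$$

Solve the identity for $\chi$, take expected absolute values, and sum over the pairs. Since $3\ell\eta_t\le12/\tau$, we obtain

$$
\frac{\sqrt{\tau B}}{\mu T}\lesssim a_s+a_{s+m}+\frac{12}\tau\sum_{t=s}^{s+m-1}a_t .
$$

Now sum over good $s$. Each $a_t$ receives total weight at most $14$, so $\sum_{t\in\mathcal T}a_t\gtrsim\sqrt{\tau B}/\mu$. By (14),

$$
\mathbb E|\bar z^T|^2\ge(\mathbb E\bar y^T)^2\gtrsim\frac{\ell\tau B}{\mu^3T^2}\gtrsim\frac B{\mu^2T}\min\Big\{1,\frac{\kappa\tau}T\Big\}.
$$

The two problems together account for every term of $\mathcal R_T$. ∎

**Proof of Corollary 3.** All sums over $t$ run over $T\le t<2T$, where $\eta_t\asymp1/(\mu T)$. Applying (6) at horizon $2T$ gives $\sum_tP_t\lesssim\mu T\mathcal E_T$.

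Let $\beta_t=\|U_\perp^t\|$ and $c_t=\mu\eta_t^2\sqrt V+\eta_t\sqrt{LP_t}$. Then $\beta_T^2\le\Psi_T\lesssim\mathcal E_T$ and $\sum_tc_t^2\lesssim\kappa\mathcal E_T/T$. Since $\beta_t=0$ at server times, (10) gives

$$
\beta_t\le\mathbb 1_{\{t-T<H\}}\rho^{(t-T)/2}\beta_T+\sum_{j=1}^{\min\{H,t-T\}}\rho^{j/2}c_{t-j}.
$$

Young's convolution inequality and $T\ge\kappa\tau$ imply

$$
\sum_t\beta_t^2\lesssim\tau\beta_T^2+\tau^2\sum_tc_t^2\lesssim\tau\mathcal E_T .
$$

By (9),

$$
\mathbb Ef(\bar z^t)-f(0)=\Phi(Z^tJ)\lesssim P_t+L\beta_t^2+L\eta_T^2V .
$$

Average over $t$, and use $L\tau/T\le\mu$ and $L\eta_T^2V\lesssim\mu\mathcal E_T$. ∎

**Proof of Theorem 4.** We reduce the average iterate to a linear recursion, following the classical approach to stochastic approximation [15]. In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on the problem.

*Step 1: the effective noise.* By mean-square continuity and (2), for every $\varepsilon>0$ there is $C_\varepsilon$ such that

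$$
\mathbb E|\nabla F_i(z,\xi_i)-\nabla F_i(0,\xi_i)|^2\le\varepsilon+C_\varepsilon|z|^2 .
$$

Theorem 1 gives $\Delta_t=O(1/t)$. Hence $\|\partial F(Z^t,\xi^t)-\partial F(0,\xi^t)\|\to0$.

Unrolling to the last server round, or to time 1, gives for some $h\le H$

$$
X_\perp^{t+1}=-\sum_{s=t+1-h}^t\eta_s\,\partial F(Z^s,\xi^s)(W^s\cdots W^t-J).
$$

By Fact 1 and $\tau<\infty$, its norm is $O(1/t)$. If $t+1\in\mathcal H$ and $t\ge H$, then $h=H$ and $\|X_\perp^{t+1}+\eta_t\Theta^t\|=o(\eta_t)$, where

$$
\Theta^t=\sum_{s=t+1-H}^t\partial F(0,\xi^s)(W^s\cdots W^t-J)
$$

has the law of $\Theta$.

A server round moves the average by the mean of the sampled columns of $X_\perp^{t+1}$. Let $v_t$ be the column average of $\partial F(0,\xi^t)$, plus, at the server times just described, the mean of the sampled columns of $\Theta^t$. Then

$$
\bar z^{t+1}=\bar z^t-\eta_t\big(\nabla f(\bar z^t)+b_t+v_t+m_t\big),
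$$

where $b_t=\frac1n\sum_i\nabla F_i(z_i^t)-\nabla f(\bar z^t)$ and $m_t$ is the remaining noise. The estimates above give

$$
\|b_t\|=O(1/t),\qquad\mathbb E_tv_t=\mathbb E_tm_t=0,\qquad\|m_t\|\to0 .
$$

The columns of $\Theta^t$ sum to zero, so the two parts of $v_t$ are uncorrelated. The covariance of $v_t$ is thus $\Sigma_0$, plus $\mathbb E[\Theta\Theta^\top]/(nK)$ at those server times. Its time average is $\Sigma$.

*Step 2: the linear recursion.* Let $y^1=0$ and $y^{t+1}=(I-\eta_tA)y^t-\eta_tv_t$. Let $u$ be a unit eigenvector of $A$, with eigenvalue $a\in[\mu,L]$. The coefficient of $-u^\top v_t$ in $u^\top y^T$ is

$$
\eta_t\prod_{s=t+1}^{T-1}(1-a\eta_s)=\frac2{\mu t}\Big(\frac tT\Big)^{2a/\mu}\big(1+O(1/t)\big),
$$

which is $O(1/T)$ uniformly in $t$. Summing the variances gives a Riemann sum, and

$$
T\,\mathbb E(u^\top y^T)^2\to\frac{4\,u^\top\Sigma u}{\mu^2}\int_0^1x^{4a/\mu-2}\,dx=\frac{4\,u^\top\Sigma u}{\mu(4a-\mu)}. \tag{15}
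$$

We also need uniform integrability of $T|y^T|^2$. The $v_t$ have at most two distinct laws, both square integrable. For any $\varepsilon>0$, truncation and conditional centering split $v_t$ into a uniformly bounded martingale difference and a martingale difference of norm at most $\varepsilon$. By Burkholder's inequality, the contribution of the first part to $\sqrt T\,y^T$ is bounded in $L^4$. The contribution of the second has $L^2$ norm $O(\varepsilon)$. Uniform integrability follows.

The remainder $r(y)=\nabla f(y)-Ay$ satisfies $|r(y)|\le2L|y|$, and $r(y)=o(|y|)$ as $y\to0$. Since $y^T\to0$ in probability, uniform integrability gives

$$
\|r(y^T)\|^2=o(1/T),\qquad\mathbb Ef(y^T)-f(0)=\tfrac12\mathbb E\big[(y^T)^\top Ay^T\big]+o(1/T). \tag{16}
$$

*Step 3: comparison.* Let $d_t=\|\bar z^t-y^t\|$. The map $z\mapsto z-\eta_t\nabla f(z)$ is $(1-\mu\eta_t)$-Lipschitz, so

$$
\begin{aligned}
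d_{t+1}^2&\le\big((1-\mu\eta_t)d_t+\eta_t\|r(y^t)+b_t\|\big)^2+\eta_t^2\|m_t\|^2\\
&\le(1-\mu\eta_t)d_t^2+\frac{\eta_t}\mu\|r(y^t)+b_t\|^2+\eta_t^2\|m_t\|^2\\
&=(1-2/k_t)\,d_t^2+o(t^{-2}).
\end{aligned}
$$

Multiplying by $k_t(k_t-1)$ and telescoping gives $d_T^2=o(1/T)$. Therefore

$$
|\mathbb Ef(\bar z^T)-\mathbb Ef(y^T)|\le L\,d_T\big(\|\bar z^T\|+\|y^T\|\big)=o(1/T).
$$

Together with (15) and (16), this gives the limit. The stated interval follows from $1/4\le a/(4a-\mu)\le1/3$. ∎
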